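# A Short Proof of Kantorovich's Majorants Principle for Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ferreira and Svaiter's version of Kantorovich's theorem. In this version, a continuously differentiable operator $F$ between Banach spaces is majorized by a scalar function $f$ that has a zero and a convex, strictly increasing derivative. We apply Newton's method to the single map $(x,t)\mapsto(F(x),f(t))$ and order the product space by the cone $\|x\|\le t$. After a normalization, the majorant condition makes this map convex, and the proof becomes the tangent-line argument for a convex function of one variable. One inclusion yields existence, both uniqueness regions and the error bounds. All the original constants are retained: the convergence is Q-linear, and it is Q-quadratic if $f'$ is negative at the first zero of $f$.

AMSC: 49M15, 65J15.

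## 1 Introduction

Kantorovich's Theorem starts from information on an operator near an initial point. It concludes that the operator has a zero, that this zero is unique in an explicit ball, and that Newton's Method converges to it [8].

For a Lipschitz continuous derivative, the theorem has the short proof of Ortega [11], the detailed treatment of Ciarlet and Mardare [3], and the simplified proof of Ferreira and Svaiter [6]. More general majorants were studied in [14, 15], and Lecerf and Saadé [9] gave a concise proof of a general version. We consider the formulation of Ferreira and Svaiter [5, Theorem 2]. It includes a quadratic recursion for the error, a Q-linear rate $1/2$ and, when the first zero of the majorant is simple, an explicit Q-quadratic rate and a larger uniqueness region. The usual proofs estimate a quantity attached to the operator, compute its counterpart for the majorant, and compare the two. This is done for the steps, again for the errors, and often once more for uniqueness.

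Our aim is to prove the whole of [5, Theorem 2] without these repeated comparisons. Recall why Newton's Method works for a convex decreasing function of one variable, started where the function is positive. The tangent slopes downward, so the iterate moves to the right. The graph lies above the tangent, so the function is still nonnegative at the new iterate and no zero has been passed. We show that the same reasoning applies to the pair formed by the operator and its majorant, once $X\times\mathbb R$ is ordered by the cone $\|x\|\le t$. Running it in the narrower cones $\|x\|\le\theta t$ shows that each iteration replaces $\theta$ by $\theta^2$. This gives the error recursion and the uniqueness statements together.

The ingredients have a history. Majorants in ordered spaces go back to Kantorovich [7]. The tangent-line argument is classical, and it was carried to ordered spaces by Baluev [1] and Vandergraft [13]; see also [12, Section 13.3]. The order on $X\times\mathbb R$ is of Bishop–Phelps type [2], and DeMarr [4] and Németh [10] used it to prove Banach's contraction principle. Our normalization and the invariant $\|F(x_k)\|\le f(t_k)$ appear in [6], and our scalar estimate is that of [5]. Proving uniqueness by repeatedly squaring a ratio is also a known device; see for instance [9]. Our contribution is the reduction of the majorants principle to the tangent-line argument, with the cones arranged so that the full theorem follows. We have not found this reduction in the literature. No result from the works above is used in the proof.

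Subsection 1.1 collects notation and textbook facts. Section 2 states and proves the theorem, and Section 3 compares the proof with earlier ones.

### 1.1 Notation and auxiliary results

We write $B(x,r)$ and $B[x,r]$ for the open and closed balls with center $x$ and radius $r$. A bounded linear operator is *non-singular* if it has a bounded inverse. We use Banach's Lemma, which follows from the Neumann series: if $A$ acts on a Banach space and $\|A-I\|\le 1-m$ with $m>0$, then $A$ is non-singular and $\|A^{-1}\|\le 1/m$.

The slope of a chord of a convex function is nondecreasing in each endpoint. This gives both items below.

**Proposition 1.** *Let $\varphi$ be a convex function on an interval $J$.*

1. *If $a\le t$, $s\ge0$, $a,\,t+s\in J$ and $0\le\theta\le1$, then*
$$\varphi(a+\theta s)-\varphi(a)\le\theta\,[\varphi(t+s)-\varphi(t)].$$
2. *If $t<v$ lie in $J$, then $\varphi(v)-\varphi(t)\le D^-\varphi(v)(v-t)$. Here $D^-\varphi(v)$ is the left derivative, which is finite when $v$ is interior to $J$.*

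## 2 Kantorovich's Theorem

The following is [5, Theorem 2]. We first treat the scalar sequence, and then prove the rest from one lemma.

**Theorem 2.** *Let $X,Y$ be Banach spaces and $C\subseteq X$. Let $F:C\to Y$ be continuous on $C$ and continuously differentiable on $\operatorname{int}(C)$, with $F'(x_0)$ non-singular at a point $x_0\in\operatorname{int}(C)$. Let $R>0$ satisfy $B(x_0,R)\subseteq C$, and let $f:[0,R)\to\mathbb R$ be continuously differentiable. Assume that*

$$\|F'(x_0)^{-1}[F'(y)-F'(x)]\|\le f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|)\tag{1}$$

*whenever $\|x-x_0\|+\|y-x\|<R$, that*

$$\|F'(x_0)^{-1}F(x_0)\|\le f(0),\tag{2}$$

*and that*

**h1)** *$f(0)>0$ and $f'(0)=-1$;*

**h2)** *$f'$ is convex and strictly increasing;*

**h3)** *$f$ vanishes somewhere in $(0,R)$.*

*Then $f$ has a smallest zero $t_*\in(0,R)$, and the Newton sequences starting at $t_0=0$ and $x_0$,*

$$t_{k+1}=t_k-f'(t_k)^{-1}f(t_k),\qquad x_{k+1}=x_k-F'(x_k)^{-1}F(x_k),\tag{3}$$

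*are well defined. The sequence $\{t_k\}$ lies in $[0,t_*)$ and increases strictly to $t_*$. The sequence $\{x_k\}$ lies in $B(x_0,t_*)$ and converges to a point $x_*$, which is the only zero of $F$ in $B[x_0,t_*]$. For every $k\ge0$,*

$$\|x_*-x_k\|\le t_*-t_k,\qquad \|x_*-x_{k+1}\|\le\frac{t_*-t_{k+1}}{(t_*-t_k)^2}\,\|x_*-x_k\|^2,\tag{4}$$

$$\|x_*-x_{k+1}\|\le\tfrac12\|x_*-x_k\|,\qquad t_*-t_{k+1}\le\tfrac12(t_*-t_k).\tag{5}$$

*Suppose also that*

**h4)** $f'(t_*)<0$.

*Then, for every $k\ge0$,*

$$\|x_*-x_{k+1}\|\le\frac{D^-f'(t_*)}{-2f'(t_*)}\|x_*-x_k\|^2,\qquad t_*-t_{k+1}\le\frac{D^-f'(t_*)}{-2f'(t_*)}(t_*-t_k)^2.\tag{6}$$

*Moreover, $\bar\tau:=\sup\{t\in[t_*,R): f(t)\le0\}$ is greater than $t_*$, and $x_*$ is the only zero of $F$ in $B(x_0,\bar\tau)$.*

Replacing $F$ by $F'(x_0)^{-1}F$ does not affect the hypotheses, the zeros or the Newton iterates. We therefore assume throughout that $Y=X$ and $F'(x_0)=I$. Condition **h4** is used only where it is named.

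### 2.1 Newton's Method applied to the majorant function

**Proposition 3.** *The smallest zero $t_*$ exists, $f'<0$ on $[0,t_*)$, and $\{t_k\}$ has all the properties stated in Theorem 2.*

*Proof.* By continuity, **h1** and **h3**, the zero $t_*$ exists and $f>0$ on $[0,t_*)$. Hence $f'(t_*)\le0$, and $f'<0$ on $[0,t_*)$ by **h2**. If $0\le t_k<t_*$, it follows that $t_{k+1}>t_k$ and

$$|f'(t_k)|\,(t_*-t_{k+1})=-f(t_k)-f'(t_k)(t_*-t_k)=\int_{t_k}^{t_*}[f'(u)-f'(t_k)]\,du .$$

The integrand vanishes at $t_k$, is positive afterwards and lies below its chord. Therefore

$$0<t_*-t_{k+1}\le\frac{f'(t_*)-f'(t_k)}{2|f'(t_k)|}\,(t_*-t_k).$$

So the sequence stays in $[0,t_*)$. The numerator is at most $|f'(t_k)|$, which gives the second inequality in (5) and $t_k\to t_*$. The numerator is also at most $D^-f'(t_*)(t_*-t_k)$, and $|f'(t_k)|\ge|f'(t_*)|$. Under **h4**, this gives the second inequality in (6). $\square$

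### 2.2 Convergence

For $0\le\theta\le1$, define

$$K_\theta:=\{(w,s)\in X\times\mathbb R:\ s\ge0,\ \|w\|\le\theta s\}.$$

These are closed convex cones, and they increase with $\theta$. We write $p\preceq q$, or $q\succeq p$, when $q-p\in K_1$. This is a partial order, and $(x,t)\preceq(y,v)$ means that $\|y-x\|\le v-t$. Let

$$H(x,t):=(F(x),f(t)),\qquad (x,t)\in B(x_0,R)\times[0,R).$$

Since $H'(x,t)(w,s)=(F'(x)w,f'(t)s)$, the two recursions in (3) are the components of Newton's Method for $H$:

$$p_{k+1}=p_k-H'(p_k)^{-1}H(p_k),\qquad p_k:=(x_k,t_k).$$

Hypothesis (2) says that $H(p_0)\succeq0$. For $\theta=1$, the next lemma says that the tangents of $H$ slope downward and that $H$ lies above them.

**Lemma 4.** *Let $p=(x,t)\succeq p_0$ with $t<t_*$, and let $0\le\theta\le1$.*

1. *$H'(p)$ is non-singular, and $-H'(p)^{-1}$ maps $K_\theta$ into itself.*
2. *If $q=(y,v)$, $v<R$ and $q-p\in K_\theta$, then $H(q)-H(p)-H'(p)(q-p)\in K_{\theta^2}$.*

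*Proof.* Put $a=\|x-x_0\|$, so that $a\le t$. By (1),

$$\|F'(x)-I\|\le f'(a)+1\le1-|f'(t)|.$$

Banach's Lemma gives $\|F'(x)^{-1}\|\le1/|f'(t)|$. Item 1 follows, because $-H'(p)^{-1}(w,s)=(-F'(x)^{-1}w,\ s/|f'(t)|)$.

For item 2, write $q-p=(w,s)$, so that $\|w\|\le\theta s$. For $0\le u\le1$ we have $a+u\|w\|\le v<R$. By (1), the monotonicity of $f'$ and Proposition 1,

$$\|F'(x+uw)-F'(x)\|\le f'(a+\theta us)-f'(a)\le\theta\,[f'(t+us)-f'(t)].\tag{7}$$

Consequently the vector

$$[H'(p+u(q-p))-H'(p)](q-p)=\big([F'(x+uw)-F'(x)]w,\ [f'(t+us)-f'(t)]s\big)$$

belongs to $K_{\theta^2}$. So does its integral over $u\in[0,1]$, which is $H(q)-H(p)-H'(p)(q-p)$. $\square$

Suppose that $p_k$ is defined and $p_k\succeq p_0$. Since $t_k<t_*$, item 1 shows that $p_{k+1}$ is defined. The tangent $H(p_k)+H'(p_k)(q-p_k)$ equals $H'(p_k)(q-p_{k+1})$. Thus, for $q=(y,v)$ with $v<R$, item 2 reads

$$q-p_k\in K_\theta\quad\Longrightarrow\quad H(q)-H'(p_k)(q-p_{k+1})\in K_{\theta^2}.\tag{8}$$

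It remains only to use (8) twice, at the next iterate and at a zero of $F$.

**Corollary 5.** *The sequence $\{p_k\}$ is well defined and increasing. The sequence $\{x_k\}$ lies in $B(x_0,t_*)$ and converges to a zero $x_*$ of $F$, with $\|x_*-x_k\|\le t_*-t_k$ for all $k$. In particular, $x_*\in B[x_0,t_*]$.*

*Proof.* Assume that $p_k\succeq p_0$ and $H(p_k)\succeq0$, as is the case for $k=0$. By item 1 of Lemma 4,

$$p_{k+1}-p_k=-H'(p_k)^{-1}H(p_k)\succeq0.$$

Then (8), with $q=p_{k+1}$ and $\theta=1$, gives $H(p_{k+1})\succeq0$. This completes the induction.

In components, we have shown that $\|x_m-x_k\|\le t_m-t_k$ for $m\ge k$, and that $\|F(x_k)\|\le f(t_k)$. Since $t_k<t_*$ and $t_k\to t_*$, the sequence $\{x_k\}$ lies in $B(x_0,t_*)$ and is Cauchy. Passing to the limit in the two inequalities gives $\|x_*-x_k\|\le t_*-t_k$ and $F(x_*)=0$. $\square$

### 2.3 Uniqueness and Convergence Rate

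**Corollary 6.** *Let $q=(y,v)$ be a point in the domain of $H$ with $F(y)=0$ and $f(v)\le0$. For all $k\ge0$ and $0\le\theta\le1$,*

$$q-p_k\in K_\theta\quad\Longrightarrow\quad q-p_{k+1}\in K_{\theta^2}.$$

*Proof.* We have $-H(q)\in K_0\subseteq K_{\theta^2}$. Adding this vector in (8) gives $-H'(p_k)(q-p_{k+1})\in K_{\theta^2}$. Now apply $-H'(p_k)^{-1}$, which preserves this cone. $\square$

*End of the proof of Theorem 2.* Apply Corollary 6 with $q=(x_*,t_*)$ and $\theta=\|x_*-x_k\|/(t_*-t_k)$, which is at most $1$ by Corollary 5. The conclusion $\|x_*-x_{k+1}\|\le\theta^2(t_*-t_{k+1})$ is the second inequality in (4). Inserting the scalar bounds of Proposition 3 into (4) gives the first inequality in (5) and, under **h4**, the first inequality in (6).

For uniqueness, let $F(y)=0$. If $v<R$, $f(v)\le0$ and $\|y-x_0\|\le\theta v$ with $0\le\theta\le1$, then repeated use of Corollary 6 gives

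$$\|y-x_k\|\le\theta^{2^k}(v-t_k),\qquad k=0,1,\dots.\tag{9}$$

If $\|y-x_0\|\le t_*$, take $v=t_*$ and $\theta=1$. If $\|y-x_0\|<\bar\tau$, the definition of $\bar\tau$ provides $v\in(\|y-x_0\|,R)$ with $f(v)\le0$, and we take $\theta=\|y-x_0\|/v<1$. In both cases the right side of (9) tends to $0$, so $y=x_*$. Finally, **h4** makes $f$ negative just to the right of $t_*$, so $\bar\tau>t_*$. $\square$

### 2.4 Limit Case for Kantorovich's Theorem

The proof also covers [5, Theorem 13], where the majorant is defined only up to its first zero. In that setting $D^-f'(t_*)$ may be infinite, in which case (6) gives no information.

**Theorem 7.** *Let $X,Y,C,F$ and $x_0$ be as in Theorem 2, and let $t_*>0$ satisfy $B[x_0,t_*]\subseteq C$. Let $f:[0,t_*]\to\mathbb R$ be continuously differentiable, positive on $[0,t_*)$ and zero at $t_*$. Assume* **h1**, **h2**, *(2), and (1) with $t_*$ in place of $R$. Then all the assertions of Theorem 2 on $\{t_k\}$, $\{x_k\}$ and $x_*$, up to and including (5), hold. If $f'(t_*)<0$ and $D^-f'(t_*)<\infty$, then (6) holds as well.*

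*Proof.* Proposition 3 uses $f$ only on $[0,t_*]$, and the proof of Lemma 4 works with $R=t_*$. Item 2 of the lemma extends to $v=t_*$: apply it to $p+\lambda(q-p)$ and let $\lambda\uparrow1$, using that $H$ is continuous on $B[x_0,t_*]\times[0,t_*]$ and that $K_{\theta^2}$ is closed. The rest of the proof is unchanged, since the stated conclusions require only $v\le t_*$. $\square$

## 3 Final Remarks

Nothing is lost in passing from $F$ and $f$ to $H$. An operator $(w,s)\mapsto(Aw,\alpha s)$ preserves $K_1$ exactly when $\|A\|\le\alpha$. Hence, under **h2**, condition (1) is equivalent to the monotonicity of $H'$, in the sense that

$$[H'(q)-H'(p)]K_1\subseteq K_1\qquad\text{whenever } p_0\preceq p\preceq q \text{ in the domain of } H.$$

One implication is the estimate (7) with $u=\theta=1$, whose proof does not use $t<t_*$. For the other, take $p=(x,\|x-x_0\|)$ and $q=p+(y-x,\|y-x\|)$. So the majorant condition is itself a convexity condition on $H$.

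Our proof keeps the two analytic tools of its predecessors, Banach's Lemma and the integral form of the remainder. Each is used once, in Lemma 4, and written in components our inclusions are the familiar majorant inequalities. The saving is in the arguments built on these tools. The table shows what becomes of those arguments in [5] and in the simplified proof [6], which treats only a quadratic majorant.

| Step | In [5] | In [6] | Here |
|---|---|---|---|
| Construct invariant regions and compare the two Newton maps on them | Lemma 8 | Lemma 7 | (8) at $q=p_{k+1}$ |
| Bound $\Vert F'(x_k)\Vert$ to obtain $F(x_*)=0$ | Corollary 9 | Proposition 8 | not needed |
| Estimate the error and match it with a scalar computation | Lemma 10 | Proposition 9 | (8) at a zero |
| Prove uniqueness by a different argument in each ball | Corollary 12 | Corollaries 10, 12 | (9) for both balls |

In particular, the scalar identities that match the majorant's remainder with $f(t_{k+1})$ and with $v-t_{k+1}$ never have to be combined with a norm estimate. They are the second component of the equation of the tangent, and the cone carries out the comparison.
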